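# Which Design Criteria Have Composable Coresets under Partition Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahabadi and Vuong constructed composable coresets for determinant maximization under every partition constraint, and for general experimental design criteria under a cardinality constraint. We ask which criteria have a composable coreset under a given partition constraint, allowing any size and approximation factor that do not depend on the data.

For a broad class of criteria that includes A-, D- and E-design in $\mathbb R^d$, we show that a coreset exists in exactly two cases. In the first, every group has quota at least $d$. Then a single coreset with only $k$ vectors, where $k$ is the sum of the quotas, serves all criteria. In the second, the criterion is within a constant factor of a finite maximum of products $\prod_j \det_j^{b_j}$ with $b_j\ge 0$, where $\det_j$ is the sum of the $j\times j$ principal minors. In particular, A- and E-design have coresets if and only if every quota is at least $d$.

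As an application, we show that D-design is an isolated point of Kiefer's family $\Phi_p$. When some quota equals one, there is no coreset for any $p<0$, and the optimal size is $\Theta(p^{-(d-1)/2})$ as $p\downarrow0$, although size $kd$ suffices at $p=0$.

## 1 Introduction

In experimental design one picks a set $S$ of $k\ge d$ vectors from a pool in $\mathbb R^d$, without repetition, so that the matrix $L(S)=\sum_{v\in S}vv^\top$ is large. Largeness is measured by a criterion. Throughout, $d\ge2$, $\mathbb S_d^+$ is the cone of positive semidefinite matrices, and $\lambda_1\ge\dots\ge\lambda_d$ denote eigenvalues.

**Definition 1.1.** A *criterion* is a continuous function $f:\mathbb S_d^+\to\mathbb R_{\ge0}$ such that $f(I)=1$, $f(tA)=tf(A)$ for $t\ge0$, and $f(A)\le f(B)$ whenever $A\preceq B$. It is *spectral* if it depends only on the eigenvalues.

The standard examples are Kiefer's criteria
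$$\Phi_p(A)=\Big(\frac1d\sum_i\lambda_i^p\Big)^{1/p},\qquad -\infty\le p\le1 .$$
They include D-design ($\Phi_0=\det^{1/d}$), A-design ($\Phi_{-1}$) and E-design ($\Phi_{-\infty}=\lambda_d$). Those with $p\le0$ vanish on singular matrices.

**Partition constraints.** Each vector belongs to one of $s$ groups, and group $i$ has a *quota* $k_i\ge1$, with $\sum_i k_i=k\ge d$. A set is *feasible* if it has exactly $k_i$ vectors from group $i$ for every $i$. We write $\mathrm{OPT}(V)$ for the maximum of $f(L(S))$ over feasible $S\subseteq V$, and set it to $0$ if there is no such $S$.

**Composable coresets.** A map $\mathcal C$ that selects a subset of every finite data set is an *$\alpha$-composable coreset* [IMMM14] if, for all data sets $V^{(1)},V^{(2)},\dots$ in any finite collection,
$$\alpha\cdot \mathrm{OPT}\Big(\bigcup_t\mathcal C(V^{(t)})\Big)\ \ge\ \mathrm{OPT}\Big(\bigcup_tV^{(t)}\Big).$$
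Its *size* is $\sup_V|\mathcal C(V)|$. We call it a *bounded coreset* if its size and $\alpha$ are finite. Both may depend on $f$, $d$ and the quotas.

**Prior work.** Indyk, Mahabadi, Oveis Gharan and Rezaei [IMOR20] used spectral spanners to obtain $\tilde O(d)$-composable coresets for experimental design with repetition. Mahabadi and Vuong [MV22] treated selection without repetition. For D-design they obtain size $kd$ and factor $d^2$ (that is, $d^{2d}$ for the determinant) under every partition constraint. They obtain size $\tilde O(kd)$ and factor $\tilde O(d)$ for concave criteria under a cardinality constraint, and for A-design when all quotas exceed a large multiple of $d$. They point to missing rounding theorems as the obstacle to going further.

For the offline problem under partition constraints, the convex relaxation of E-design has an unbounded integrality gap [BLS24], and Bansal and Xu [BX26] proved hardness of approximation for A- and E-design. Neither fact rules out a coreset. Our lower bounds hold in fixed dimension, where Brown, Laddha and Singh [BLS24] give an approximation scheme for every concave criterion. We know of no earlier attempt to classify the criteria that have coresets.

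### 1.1 Our Results

Let $\det_j(A)$ be the sum of the $j\times j$ principal minors of $A$. Thus $\det_1$ is the trace and $\det_d$ is the determinant.

**Definition 1.2.** A *monomial* is a function $m=\prod_{j=1}^d\det_j^{\,b_j}$ with real exponents $b_j\ge0$ and $\sum_j jb_j=1$. A criterion is *determinantal* if it is within a constant factor of the maximum of finitely many monomials.

The *profile* of a spectral criterion $f$ is
$$g(x)=\log f\big(\mathrm{diag}(e^{x_1},\dots,e^{x_d})\big).$$
We call $f$ *tame* if $g$ is within an additive constant of a function $h$ satisfying $h(tx)=th(x)$ for all $t>0$.

Any criterion built from the eigenvalues and positive constants by sums, products, real powers, maxima and minima is tame. Indeed, a sum of two positive terms is within a factor $2$ of their maximum.

**Theorem 1.3 (Dichotomy).** *Let $f$ be a tame spectral criterion. Assume that $f$ vanishes on singular matrices, or that some quota equals $1$. Then $f$ has a bounded coreset if and only if every quota is at least $d$ or $f$ is determinantal.*

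Every monomial is at least $\det^{1/d}$. Hence $\Phi_p$ is not determinantal for any $p<0$, and neither is the compromise $\Phi_0^{1-\theta}\Phi_{-1}^{\theta}$ for any $0<\theta\le 1$. For all of these criteria, coresets exist exactly when $\min_i k_i\ge d$.

| criterion | smallest quota | size | factor | reference |
|---|---|---|---|---|
| D-design | any | $kd$ | $d^2$ | [MV22] |
| A-design | a large multiple of $d$ | $\tilde O(kd)$ | $\tilde O(d)$ | [MV22] |
| every criterion | $\ge180d$ | $k$ | $4d+2$ | Theorem 3.2 |
| every criterion | $\ge d$ | $k$ | $(d^2+1)^2$ | Theorem 3.2 |
| maximum of $T$ monomials | any | $2^{O(d^3\log d)}\,Tk$ | $4d^6$ | Theorem 4.4 |
| $\Phi_p$ with $p<0$ | $<d$ | unbounded | any | Theorem 6.1 |
| $\Phi_p$ as $p\downarrow0$ | $1$ | $\Theta(p^{-(d-1)/2})$ | fixed, $\ge11d^7$ | Theorems 5.1, 6.7 |

*Table 1: Composable coresets under partition constraints. In the last row, $d$ and the quotas are fixed.*

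**Algorithms.**

- Section 3 gives one coreset for all criteria when the quotas are at least $d$. Its size $k$ is optimal, since a coreset must be able to hold a feasible set.
- Section 4 gives coresets for determinantal criteria under arbitrary quotas.

**Lower bounds.**

- Theorem 6.1 proves the necessity in Theorem 1.3. It also applies without tameness, and then shows that $f$ is determinantal up to a factor $\kappa^{o(1)}$, where $\kappa=\lambda_1/\lambda_d$.
- Theorem 6.8 shows that for A- and E-design with $d\ge3$ and a quota below $d$, summaries of any kind need $\Omega(n)$ bits for $n$ vectors. This holds even for randomized summaries and entries of $O(\log n)$ bits.

**Application.** Theorems 5.1 and 6.7 determine the growth of the optimal size for $\Phi_p$ as $p\downarrow0$.

Two cases remain outside the exact classification. For criteria that are not tame, we do not decide whether the factor $\kappa^{o(1)}$ is needed. We also do not classify criteria that are positive on some singular matrix when the smallest quota lies strictly between $1$ and $d$.

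### 1.2 Overview of the Techniques

**Large quotas.** A local optimum of the determinant with at least $d$ vectors dominates every other set of the same size in the order $\preceq$, up to a factor $\mathrm{poly}(d)$. So each group can be handled separately, without looking at $f$.

**Determinantal criteria.** The increment $\det_j(A+vv^\top)-\det_j(A)$ is a positive semidefinite quadratic form in $v$. We show by Ramsey's theorem that a bounded subset approximately preserves the maximum of every product of such forms with prescribed real exponents. We then use the peeling and reweighting scheme of [MV22]. To make the loss independent of $k$, we exchange vectors of small leverage first.

**Lower bounds.** Adding $vv^\top$ to a diagonal matrix can translate the logarithms of the eigenvalues. A coreset therefore discards a translate of the profile that is never much better than all the retained ones. We study what this means for the limits of $g(tx)/t$. Three choices of translates show that the gradients of a limit are sorted, that its level sets are convex in each coordinate, and that they have finitely many slopes. These properties force the limit to be the profile of a finite maximum of monomials, up to a constant.

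## 2 Preliminaries

Distinct items of a data set may carry the same vector, and the zero vector is allowed. Factors with exponent $0$ are omitted from products. Logarithms are natural, $\|\cdot\|$ is the $\ell_\infty$ norm, $\mathbf 1$ is the all-ones vector, and $A^+$ is the pseudoinverse.

### 2.1 Monomials and Rank-One Updates

We have $\det_j(A)=E_j(\lambda)$, the $j$-th elementary symmetric polynomial. So $\lambda_1\cdots\lambda_j\le\det_j(A)\le d^j\lambda_1\cdots\lambda_j$, which gives the following.

**Fact 2.1.** *The map $w_i=b_i+\dots+b_d$ is a bijection between monomials $m$ and nonincreasing probability vectors $w$, and*
$$\prod_i\lambda_i^{w_i}\le m(A)\le d\prod_i\lambda_i^{w_i}.$$

**Fact 2.2.** *Write $v$ in an orthonormal eigenbasis of $A\succeq0$, and let $\lambda_{-i}$ be the list of eigenvalues without $\lambda_i$. For all real $t$,*
$$\det\nolimits_j(A+tvv^\top)=\det\nolimits_j(A)+t\,q_{A,j}(v),\qquad q_{A,j}(v):=\sum_iv_i^2E_{j-1}(\lambda_{-i}).$$
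*If $v$ is in the range of $A$, then $q_{A,j}(v)\le\det_j(A)\cdot v^\top A^+v$.*

The identity follows by expanding the principal minors. The inequality follows from $\lambda_iE_{j-1}(\lambda_{-i})\le E_j(\lambda)$.

### 2.2 Profiles and Convexity

A profile $g$ is symmetric and nondecreasing, with $g(0)=0$ and $g(x+t\mathbf 1)=g(x)+t$. It is therefore $1$-Lipschitz.

A *limit* of $g$ is a locally uniform limit $h$ of functions $x\mapsto g(t_nx)/t_n$ with $t_n\to\infty$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. Limits inherit all the properties just listed. In particular, the gradient of a limit is a probability vector wherever it exists.

**Fact 2.3.** *If a continuous function $\phi$ on an open interval is not convex, then $\phi(t)-\sigma t$ has a strict local maximum for some $\sigma$. Consequently, a continuous function on an open convex set is convex if at every point it is locally supported from below by an affine function.*

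*Proof.* The function $\phi$ rises above its chord on some interval $[t_0,t_1]$. For all $\sigma$ near the slope of the chord, $\phi(t)-\sigma t$ attains its maximum over $[t_0,t_1]$ only in the interior. The maximum value is a convex function of $\sigma$, and the maximizer is unique at any $\sigma$ where this function is differentiable. For the second claim, restrict to a line and note that there is no affine support from below at a strict local maximum. ∎

## 3 Large Quotas: One Coreset for All Criteria

We use a known property of local search ([MSTX19]; see also the proof of [BLS24, Lemma 1]), and include its short proof.

**Lemma 3.1.** *Let $r\ge d$. Every finite $V$ has a subset $B$ of size $\min(r,|V|)$ such that $vv^\top\preceq\frac{d}{r-d+1}L(B)$ for all $v\in V\setminus B$.*

*Proof.* Assume $|V|>r$ and work in the span of $V$. Let $B$ be an $r$-subset for which $\det L(B)$ is positive and cannot be increased by one swap. Fix $v\notin B$, and put $A=L(B+v)$ and $\tau_u=u^\top A^{-1}u$ for $u\in B+v$.

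Since $\det L(B+v-u)=(1-\tau_u)\det A$, the number $\tau_v$ is the smallest of the $r+1$ numbers $\tau_u$. Their sum is at most $d$, so $\tau_v\le d/(r+1)$. Now rearrange $vv^\top\preceq\tau_v\,(L(B)+vv^\top)$. ∎

**Theorem 3.2.** *Suppose all $k_i\ge d$. From group $i$ of a data set, keep the subset of Lemma 3.1 with $r=k_i$. This is a coreset of size $k$ that is $(d^2+1)^2$-composable for every criterion. If all $k_i\ge180d$, it is $(4d+2)$-composable.*

*Proof.* Fix a group with quota $r$. Let $S$ be the part of an optimal solution in this group, and let $U$ be the union of the subsets kept from this group. It suffices to find an $r$-subset $S'\subseteq U$ with $L(S)\preceq\alpha L(S')$, where $\alpha$ is the claimed factor. We can then sum over the groups and apply $f$.

Put $\rho=rd/(r-d+1)\le d^2$. For $v\in S\setminus U$, let $B(v)$ be the subset kept from a data set that contains $v$. Either $S\subseteq U$ or some $B(v)$ has $r$ elements, so $|U|\ge r$. By Lemma 3.1,
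$$L(S)\preceq L(S\cap U)+\frac\rho r\sum_{v\in S\setminus U}L(B(v))=(1+\rho)X.$$
Here $X$ is a convex combination of matrices $L(Y)$ with $Y\subseteq U$ and $|Y|\le r$, where $Y=\emptyset$ is allowed. Let $S'$ be the subset that Lemma 3.1 gives for $U$. Each such $Y$ satisfies $L(Y)\preceq(1+\rho)L(S')$, which proves the first claim.

For the second claim we use the rounding theorem of Allen-Zhu, Li, Singh and Wang [ALSW17, Section 2]. It states that if $0<\epsilon\le1/3$, $|U|\ge r\ge5d/\epsilon^2$, and $\pi\in[0,1]^U$ has sum at most $r$, then some $r$-subset $S'$ satisfies $L(S')\succeq(1-3\epsilon)\sum_u\pi_uuu^\top$. With $\epsilon=1/6$ this gives $X\preceq2L(S')$. Finally, $\rho\le2d$ when $r\ge 180d$. ∎

## 4 Composable Coresets for Determinantal Criteria

### 4.1 Products of Quadratic Forms

The next lemma replaces the directional height coresets used for a single determinant. Its greedy procedure follows the spanner construction of [IMOR20].

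**Lemma 4.1.** *Fix $b\in\mathbb R^d_{\ge0}$. Every finite nonempty $V\subset\mathbb R^d$ has a nonempty subset $U$ of size at most $d^{d(d^2+1)}$ such that, for all positive semidefinite quadratic forms $q_1,\dots,q_d$,*
$$\max_{u\in U}\prod_j\big(d^4q_j(u)\big)^{b_j}\ \ge\ \max_{v\in V}\prod_jq_j(v)^{b_j}.$$

*Proof.* If $b=0$ or all vectors are zero, any singleton works. Otherwise start with $U=\emptyset$, reading the empty maximum as $0$. In step $i$, if some forms $q^i_1,\dots,q^i_d$ violate the inequality, add to $U$ a maximizer $v_i\in V$ of $H_i=\prod_j(q_j^i)^{b_j}$. Then $H_i(v_i)>0$.

For $l<i$ we have $H_i(v_l)<d^{-4\sum_j b_j}H_i(v_i)$ and $H_l(v_i)\le H_l(v_l)$. Multiplying these, we find an index $j$ with $b_j>0$ and
$$q^i_j(v_l)\,q^l_j(v_i)<d^{-4}\,q^i_j(v_i)\,q^l_j(v_l).\tag{1}$$
Colour the pair $\{l,i\}$ with such a $j$. If the procedure makes $d^{d(d^2+1)}$ steps, Ramsey's theorem gives a set $I$ of $d^2+1$ steps whose pairs all have the same colour $j$.

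For $i\in I$, let $Q_i$ be the matrix of $q_j^i$ and put $x_i=Q_iv_i/q^i_j(v_i)$. Then $\langle x_i,v_i\rangle=1$, and $\langle x_i,u\rangle^2\le q^i_j(u)/q^i_j(v_i)$ for all $u$ by Cauchy–Schwarz. Consider the $I\times I$ matrix with entries
$$\langle x_i,v_l\rangle\langle x_l,v_i\rangle=\langle x_i\otimes v_i,\ v_l\otimes x_l\rangle .$$
Its rank is at most $d^2$. Its diagonal entries are $1$, and by (1) its other entries have absolute value below $d^{-2}$. So it is strictly diagonally dominant and has rank $d^2+1$, a contradiction. ∎

*Remark.* For rational $b$, local search suffices. Scale $b$ to an integer vector with sum $D\ge1$. Among the tensors $v^{\otimes D}$, take a basis of their span whose volume no swap more than doubles. Every $v^{\otimes D}$ is then a combination of at most $d^D$ basis elements with coefficients in $[-2,2]$. Define $x_j$ from $q_j$ and a maximizer $v$ as in the proof. Since $\prod_j\langle x_j,u\rangle^{b_j}$ is linear in $u^{\otimes D}$, some basis element loses a factor of at most $(2d^D)^2\le d^{4D}$. So for fixed $d$ and fixed rational exponents, the construction below runs in polynomial time, with a size bound that depends on the exponents.

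### 4.2 The Algorithm

Fix a monomial $m$ with exponents $b$, and put $\Lambda=2d^6$.

**Definition 4.2.** The *layer* $W(V)$ of a nonempty set $V$ is the union of

- the subsets of Lemma 4.1 for the $2^d$ exponent vectors obtained from $b$ by zeroing some entries, and
- a maximum-volume basis $B\subseteq V$ of the span of $V$.

The *peeling coreset* for $m$ treats group $i$ as follows. Repeat $k_i$ times, or until the group is exhausted: remove the layer of the remaining vectors and keep it.

Peeling goes back to [AHY08]. We use it, as [MV22] do, to avoid repetitions.

**Lemma 4.3 (Exchange).** *Let $v\in V$, $A\succeq0$ and $A'=A+vv^\top$. Some $u\in W(V)$ satisfies*
$$m(A+\Lambda uu^\top)\ge\Big(1-\frac1{2d^2}\Big)m(A').$$
*If $v^\top(A')^+v\le1/d$, then some $u\in W(V)$ satisfies $m(A+\Lambda uu^\top)\ge m(A')$.*

*Proof.* We may assume $v\ne0$ and $m(A')>0$, and we consider only indices with $b_j>0$. Write $q_j=q_{A,j}$ and
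$$\theta_j=\frac{q_j(v)}{\det_j(A')}=1-\frac{\det_j(A)}{\det_j(A')}.$$

Let $\epsilon=1/(2d^2)$ and $J=\{j:\theta_j\ge\epsilon\}$. Since $\Lambda=d^4/\epsilon$, Lemma 4.1 for the exponents in $J$ gives $u\in W(V)$ with
$$\prod_{j\in J}\det\nolimits_j(A+\Lambda uu^\top)^{b_j}\ge\prod_{j\in J}\big(\Lambda q_j(u)\big)^{b_j}\ge\prod_{j\in J}\big(q_j(v)/\epsilon\big)^{b_j}\ge\prod_{j\in J}\det\nolimits_j(A')^{b_j}.$$
For $j\notin J$ we already have $\det_j(A)\ge(1-\epsilon)\det_j(A')$. As $\sum_jb_j\le1$, the first claim follows.

Now suppose $v^\top(A')^+v\le1/d$. Fact 2.2, applied to $A'$ with $t=-1$, gives $\theta_j\le1/d$. Hence $y_j:=q_j(v)/\det_j(A)\le1/(d-1)$, and
$$(1+y_j)^d\le1+dy_j(1+y_j)^{d-1}\le1+3dy_j.$$
By Cramer's rule, $v$ is a combination of $B$ with coefficients in $[-1,1]$. So for each $j$, some $u\in B$ has $q_j(u)\ge q_j(v)/d^2$. Therefore
$$\prod_{u\in B}\det\nolimits_j(A+\Lambda uu^\top)\ge\det\nolimits_j(A)^{|B|}\,(1+2d^4y_j)\ge\det\nolimits_j(A')^{|B|}.$$
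Raise this to the power $b_j$ and multiply over $j$. The geometric mean of $m(A+\Lambda uu^\top)$ over $u\in B$ is then at least $m(A')$. ∎

**Theorem 4.4.** *Let $F=\max_{t\le T}c_tm_t$, where the $m_t$ are monomials and $c_t>0$. Under any partition constraint, the union of the peeling coresets for $m_1,\dots,m_T$ is a $4d^6$-composable coreset for $F$ of size $2^{O(d^3\log d)}Tk$. In particular, every determinantal criterion has a bounded coreset.*

*Proof.* The size bound is immediate. Let $S$ be an optimal solution, and let $m$ be the monomial that attains the maximum at $L(S)$. Let $U$ be the union of the peeling coresets for $m$ over all data sets. We move $S$ into $U$ one vector at a time while tracking
$$\tilde L(S)=L(S\setminus U)+\Lambda\,L(S\cap U).$$

Choose $v\in S\setminus U$ that minimizes $v^\top\tilde L(S)^+v$. These numbers sum to at most $d$ over $S\setminus U$, so the minimum is at most $d/|S\setminus U|$.

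Say $v$ lies in group $i$ of a certain data set. Then $v$ survived all $k_i$ rounds of peeling there. Since $S$ has only $k_i-1$ other vectors in group $i$, one of those $k_i$ layers is disjoint from $S$. Apply Lemma 4.3 to that layer with $A'=\tilde L(S)$, and replace $v$ by $u$. The new set is feasible.

The value $m(\tilde L(S))$ does not decrease while $|S\setminus U|\ge d^2$. The remaining steps together multiply it by at least $(1-\frac1{2d^2})^{d^2}\ge\frac12$. Initially $\tilde L\succeq L$, and at the end $\tilde L=\Lambda L$. So the total loss is at most $2\Lambda=4d^6$. ∎

## 5 Kiefer's Criteria near D-Design

For $p>0$, the criterion $\Phi_p$ is within a factor $d^{1/p}$ of $\lambda_1$, so it is determinantal. An approximation factor independent of $p$ requires more monomials. The exponent below is the familiar one for approximating a smooth convex body by polytopes [Dud74].

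**Theorem 5.1.** *For $0<p\le1$ and any quotas, $\Phi_p$ has an $11d^7$-composable coreset of size $O_d(k\,p^{-(d-1)/2})$.*

*Proof.* Let $A$ be positive definite and put $\pi_i=\lambda_i^p/\sum_l\lambda_l^p$. For a probability vector $w$ with entropy $H(w)$,
$$\log\Phi_p(A)=\sum_iw_i\log\lambda_i+\frac{H(w)-\log d}{p}+\frac{\mathrm{KL}(w\|\pi)}p,\tag{2}$$
where $\mathrm{KL}(w\|\pi)=\sum_i w_i\log(w_i/\pi_i)\ge0$.

Let $K=\lceil\sqrt{4d/p}\,\rceil$. Let $\Gamma$ consist of the probability vectors proportional to $(n_1^2,\dots,n_d^2)$ for integers $K=n_1\ge\dots\ge n_d\ge0$. Then $|\Gamma|\le(K+1)^{d-1}$.

Given $\pi$, put $y_i=K\sqrt{\pi_i/\pi_1}$ and $n_i=\lfloor y_i\rfloor$, and let $w\in\Gamma$ be the resulting vector. Using $\log t\le t-1$ twice,
$$\Big(\sum_in_i^2\Big)\mathrm{KL}(w\|\pi)\le\sum_i\Big(n_i^2\log\frac{n_i^2}{y_i^2}-n_i^2+y_i^2\Big)\le\sum_i\frac{(y_i^2-n_i^2)^2}{y_i^2}\le4d.$$
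Hence $\mathrm{KL}(w\|\pi)\le4d/K^2\le p$.

Let $m_w$ be the monomial corresponding to $w$, and put $F=\max_{w\in\Gamma}e^{(H(w)-\log d)/p}\,m_w$. By (2) and Fact 2.1 we have $F/d\le\Phi_p\le eF$, and this extends to singular matrices by continuity. Theorem 4.4 now gives the factor $4e\,d^7\le11d^7$. ∎

## 6 Lower Bounds

### 6.1 Small Quotas Force a Determinantal Criterion

**Theorem 6.1.** *Let $k_1<d$, and let $f$ be a spectral criterion with a bounded coreset. If $k_1>1$, assume that $f$ vanishes on singular matrices. Then there is a maximum $F$ of finitely many monomials such that, for every $\epsilon>0$ and all positive definite $A$,*
$$|\log f(A)-\log F(A)|\le\epsilon\log(\lambda_1/\lambda_d)+O_{f,\epsilon}(1).$$
*If $f$ is tame, then it is determinantal.*

Together with Theorems 3.2 and 4.4, this proves Theorem 1.3.

Throughout this subsection, the coreset has size at most $N\ge 1$ and factor $\alpha\ge1$, and $C=\log(9\alpha)$. For $\beta,a\in\mathbb R$, $\delta\ge0$ and $z=(z_3,\dots,z_d)$, define
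$$G(\beta,\delta;a,z)=g\big(\max(\beta,a),\ \min(\beta,a)-\delta,\ z\big).$$
The coreset is used only in the next lemma.

**Lemma 6.2.** *For any pairs $(\beta_l,\delta_l)$, $0\le l\le N$, with $\delta_l\ge0$, there is an index $i$ such that*
$$\max_{l\ne i}G(\beta_l,\delta_l;a,z)\ge G(\beta_i,\delta_i;a,z)-C\qquad\text{for all }a,z.$$

*Proof.* The first data set consists of the $N+1$ vectors
$$v_l=e^{\beta_l/2}e_1+e^{(\beta_l-\delta_l)/2}e_2,$$
all in group 1. Its coreset omits some $v_i$.

Given $a$ and $z$, the second data set contains $e^{a/2}e_1$ and the vectors $e^{z_j/2}e_j$ for $3\le j\le d$. We put $k_1-1\le d-2$ of the latter in group 1. The other $d-k_1\le k-k_1$ vectors, padded with zero vectors, fill the remaining quotas exactly.

A feasible set that contains two of the $v_l$ can exist only if $k_1>1$. It omits some $e^{z_j/2}e_j$, so its matrix is singular and its value is $0$. Every other feasible set consists of one $v_l$ and the whole second data set. Its matrix has the eigenvalues $e^{z_j}$ and a $2\times2$ block.

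This block has determinant $e^{a+\beta_l-\delta_l}$. Its larger eigenvalue lies between its first diagonal entry and its trace, hence between $e^{\max(\beta_l,a)}$ and $3e^{\max(\beta_l,a)}$. So the logarithm of the value of the set is within $\log3$ of $G(\beta_l,\delta_l;a,z)$. The claim follows from $\alpha$-composability. ∎

**Corollary 6.3.** *Let $P_0,\dots,P_N\in\mathrm{span}(e_1,e_2)$ have norm at most $R$. There is an index $i$ such that*
$$\max_{l\ne i}g(x+P_l-P_i)\ge g(x)-C\qquad\text{whenever }x_1-x_2\ge4R.$$

*Proof.* Apply Lemma 6.2 to $(\beta_l,\delta_l)=(P_{l,1},\,R-P_{l,2})$. Given $x$, put $y=x-P_i$, $a=y_2-y_1+R$ and $z_j=y_j-y_1$. Then $a\le-R\le\beta_l$ for all $l$. Hence $G(\beta_l,\delta_l;a,z)=g(y+P_l)-y_1$. ∎

From now on, $h$ denotes a limit of $g$ along a sequence $t_n$.

**Lemma 6.4.** *If $h$ is differentiable at $x$ with gradient $w$, and $x_j>x_{j'}$, then $w_j\ge w_{j'}$.*

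*Proof.* By symmetry take $(j,j')=(1,2)$, and suppose $w_1<w_2$. Put $\gamma=(w_1+w_2)/(2w_2)$. For a small $\epsilon>0$, apply Lemma 6.2 to
$$(\beta_l,\delta_l)=t_n\,(x_1+l\epsilon,\ x_1-x_2+\gamma l\epsilon).$$
Along a subsequence the resulting index $i$ is constant. Take $a=t_n(x_1+i\epsilon)$ and $z=t_n(x_3,\dots,x_d)$. Then $G(\beta_l,\delta_l;a,z)/t_n$ tends to
$$h\big(x+\epsilon\max(l,i)\,e_1+\epsilon(\min(l,i)-\gamma l)\,e_2\big)=h(x)+\frac\epsilon2\Big((w_1+w_2)i-(w_2-w_1)|l-i|\Big)+o(\epsilon).$$
There are finitely many pairs $(l,i)$. So for small $\epsilon$ this limit is strictly larger at $l=i$ than at every other $l$, whatever $i$ is. Since $C/t_n\to0$, this contradicts Lemma 6.2. ∎

Write $x=(x_1,x')$, and let $\mathcal D=\{x:x_1>\max_{j\ge2}x_j\}$. By Rademacher's theorem and Lemma 6.4, $\partial_1h\ge1/d$ almost everywhere on $\mathcal D$. By Fubini's theorem and continuity,
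$$h(x+te_1)\ge h(x)+t/d\qquad(x\in\overline{\mathcal D},\ t\ge0).$$
Hence the zeros of $h$ in $\mathcal D$ form a graph $x_1=-\psi(x')$ over the open set
$$\Omega=\{x':h(\max\nolimits_{j\ge2}x_j,\ x')<0\}.$$
The function $\psi$ is continuous, symmetric and nondecreasing, because $h$ has these properties and is strictly increasing in $x_1$ on $\mathcal D$. Moreover,
$$h(x)\le\frac{x_1+\psi(x')}d\qquad\text{if }x\in\mathcal D,\ x'\in\Omega\text{ and }x_1+\psi(x')\le0.\tag{3}$$

**Lemma 6.5.**

*(a) On every open box in $\Omega$, the function $\psi$ is convex in each variable separately.*

*(b) There is a finite set $\Sigma\subset\mathbb R_{\ge0}$, the same for all limits $h$, that contains each partial derivative of $\psi$ wherever that derivative exists.*

*Proof.* By symmetry it suffices to consider the variable $x_2$.

(a) Suppose not. By Fact 2.3, some function $t\mapsto\psi(x'+te_2)-\sigma t$ has a strict local maximum at $0$. Put $x=(-\psi(x'),x')$ and $y=e_2-\sigma e_1$. By (3),
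$$h(x+ty)<0=h(x)\qquad\text{for all small }t\ne0.$$
For a small fixed $\epsilon>0$, Corollary 6.3 applies to the points $P_l=t_n\epsilon ly$ at $t_nx$, because $x_1>x_2$. Divide by $t_n$ and pass to a subsequence. We get $h(x+(l-i)\epsilon y)\ge0$ for some $l\ne i$, a contradiction.

(b) Suppose $\sigma_0,\dots,\sigma_N$ are distinct values of $\partial_2\psi$, possibly coming from different limits. Choose $K$ such that $\frac K2(\sigma_l-\sigma_{l'})^2\ge2dC$ for all $l\ne l'$. Put
$$P_l=K\big(\sigma_le_2-\tfrac12\sigma_l^2e_1\big),\qquad R=\max_l\|P_l\|,$$
and let $i$ be the index given by Corollary 6.3. The linear form $\ell(y)=y_1+\sigma_iy_2$ satisfies
$$\ell(P_l-P_i)=-\tfrac K2(\sigma_l-\sigma_i)^2\le-2dC\qquad(l\ne i).$$

Now take a limit $h$ and a point $x=(-\psi(x'),x')$ with $\partial_2\psi(x')=\sigma_i$. Fix a small $\epsilon>0$. Starting from $t_nx$, apply Corollary 6.3 repeatedly to make $\lfloor\epsilon t_n\rfloor$ steps. Each step has the form $P_l-P_i$ with $l\neq i$ and lowers $g$ by at most $C$. The corollary remains applicable for large $n$, since the first two coordinates always differ by at least $t_n(x_1-x_2-4R\epsilon)\ge4R$.

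Along a subsequence, the total displacement divided by $t_n$ converges to some $y\in\mathrm{span}(e_1,e_2)$ with
$$\|y\|\le2R\epsilon,\qquad\ell(y)\le-2dC\epsilon,\qquad h(x+y)\ge-C\epsilon.$$
On the other hand, $x_1+y_1+\psi(x'+y_2e_2)=\ell(y)+o(\epsilon)$. So (3) gives $h(x+y)\le-2C\epsilon+o(\epsilon)$, a contradiction for small $\epsilon$. ∎

Separate convexity does not imply convexity in general, but it does when there are finitely many slopes. Bergkvist and Rullgård [BR02] proved a related statement for subharmonic functions in the plane.

**Lemma 6.6.** *Let $\psi$ be continuous and separately convex on an open box in $\mathbb R^n$. Suppose its partial derivatives lie in a finite set $\Sigma$ wherever they exist. Then $\psi$ is convex and has a subgradient in $\Sigma^n$ at every point.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. In each variable, $\psi$ is piecewise affine with slopes in $\Sigma$. Fix a point $(t_0,z_0)$ with $t_0\in\mathbb R$. Choose $\epsilon>0$ such that $\psi(\cdot,z_0)$ has a constant slope $\sigma$ on $[t_0,t_0+3\epsilon]$.

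For $z$ near $z_0$, the chord slopes of $\psi(\cdot,z)$ on the first and last thirds of this interval are close to $\sigma$. The slopes on the middle third lie between these two chord slopes and belong to $\Sigma$, so they equal $\sigma$. By convexity in $t$,
$$\psi(t,z)\ge\psi(t_0+\epsilon,z)+\sigma(t-t_0-\epsilon)$$
for all such $z$, with equality at $(t_0,z_0)$.

By induction, $\psi(t_0+\epsilon,\cdot)$ has a subgradient in $\Sigma^{n-1}$ at $z_0$. So $\psi$ has a local affine support at $(t_0,z_0)$ with gradient in $\Sigma^n$. By Fact 2.3, $\psi$ is convex, and local supports of a convex function are global. ∎

*Proof of Theorem 6.1.*

**Every limit is a finite maximum of affine functions.** For $x\in\mathcal D$, the point $\bar x=x-h(x)\mathbf 1$ is a zero of $h$ in $\mathcal D$. By Lemmas 6.5 and 6.6, $\psi$ has a local subgradient $\sigma\in\Sigma^{d-1}$ at $\bar x'$. Let $w$ be the probability vector proportional to $(1,\sigma)$. For $y$ near $x$,
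$$\bar y_1=-\psi(\bar y')\le\bar x_1-\langle\sigma,\bar y'-\bar x'\rangle.$$
This says that $\langle w,\bar y-\bar x\rangle\le0$, that is, $h(y)\ge h(x)+\langle w,y-x\rangle$.

By Fact 2.3, $h$ is convex on $\mathcal D$. A convex function has at most one affine support with a given gradient. So on $\overline{\mathcal D}$, the function $h$ is a maximum of finitely many affine functions. Their gradients lie in a finite set $\Gamma$ that does not depend on $h$.

**The limit is unique.** Fix $x\in\overline{\mathcal D}$ and put $\rho(t)=g(tx)/t$. This function is bounded. The Lipschitz property gives $|\rho(ut)-\rho(t)|\le2(u-1)\|x\|$ for $u\ge1$.

Suppose $\rho$ does not converge as $t\to\infty$. Choose
$$\liminf\rho<c_0<c<\limsup\rho\qquad\text{with }c\notin\{\langle w,x\rangle:w\in\Gamma\}.$$
There are intervals $[t_n,t_n']$ with $t_n\to\infty$ on which $\rho\le c$, and with $\rho(t_n)=c$ and $\rho(t_n')=c_0$. By the estimate above, $t'_n/t_n\ge1+\eta$ for a fixed $\eta>0$.

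A limit $h$ along a subsequence of $(t_n)$ then has $h(x)=c$ and $h(ux)\le cu$ for $1\le u\le1+\eta$. Convexity and $h(0)=0$ give the reverse inequality. So $u\mapsto h(ux)$ has slope $c$ on an interval, contradicting the choice of $c$.

**Conclusion.** By symmetry, $g(tx)/t$ converges locally uniformly on $\mathbb R^d$ to a single function $h$. This function satisfies $h(tx)=th(x)$ for $t>0$, so on $\overline{\mathcal D}$ it is a finite maximum of linear forms $\langle w,x\rangle$.

Keep only the forms that are the unique maximizer at some point with $x_1>\dots>x_d$. Such points are dense in the cone $x_1\ge\dots\ge x_d$, so the kept forms still represent $h$ on that cone. By Lemma 6.4, each kept $w$ is nonincreasing.

Let $F$ be the maximum of the corresponding monomials. By Fact 2.1, $\log F(A)$ is within $\log d$ of $h(\log\lambda_1,\dots,\log\lambda_d)$. Uniform convergence on the unit sphere gives $|g(x)-h(x)|\le\epsilon\|x\|+O_{f,\epsilon}(1)$. The left side is unchanged when we subtract $x_d\mathbf 1$ from $x$, which proves the stated bound.

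If $f$ is tame, the homogeneous function of Definition 1.2 must be $h$, so $g-h$ is bounded. Then $f$ is within a constant factor of $F$ on positive definite matrices, and by continuity on all of $\mathbb S^+_d$. ∎

### 6.2 The Size for Kiefer's Criteria

**Theorem 6.7.** *Suppose $k_1=1$ and $0<p\le1$. Every $\alpha$-composable coreset for $\Phi_p$ has size $\Omega_d\big((p\log(2\alpha))^{-(d-1)/2}\big)$.*

*Proof.* We first show how to prescribe all the eigenvalues of a rank-one update. Suppose
$$x_1\ge a_1\ge x_2\ge\dots\ge a_{d-1}\ge x_d.\tag{4}$$
Let $A=\mathrm{diag}(e^{a_1},\dots,e^{a_{d-1}},0)$, and let $v$ be the positive vector with
$$\log v_j^2=x_1+\sum_{i<j}(x_{i+1}-a_i).$$
We claim that $\log\lambda_j(A+vv^\top)=x_j+O_d(1)$ for every $j$.

By Fact 2.2, $\det_j(A+vv^\top)$ is a sum of $O_d(1)$ nonnegative terms. One of them is $v_j^2e^{a_1+\dots+a_{j-1}}=e^{x_1+\dots+x_j}$, and none is larger:

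- The terms of $\det_j(A)$ are no larger, because $a_i\le x_i$.
- The terms containing $v_i^2$ with $i\ge j$ are no larger, because $v_i\le v_j$.
- The terms containing $v_i^2$ with $i<j$ vanish if $j=d$. Otherwise they are at most $e^{x_1+\dots+x_i+a_{i+1}+\dots+a_j}$.

Since $\det_j$ is within a factor $d^j$ of $\lambda_1\cdots\lambda_j$, the claim follows.

The profile of $\Phi_p$ is $\gamma(px)/p$, where $\gamma(x)=\log(\frac1d\sum_ie^{x_i})$. Let $o=-3(1,2,\dots,d)$, and let $Z\subset\{0\}\times[0,1]^{d-1}$ be an $\eta$-separated grid with at least $\eta^{-(d-1)}$ points. For $z\in Z$ put
$$c(z)=\tfrac12\big(\gamma(o+2z)-\gamma(o)\big)\in[0,1].$$
For $z,z'\in Z$, take
$$x=\frac{o+z+z'-c(z)\mathbf 1}p,\qquad a_j=\frac{o_{j+1}+z'_{j+1}+1}p.$$
These satisfy (4). The matrix $A=A(z')$ depends only on $z'$. The vector $v=v(z)$ depends only on $z$, because $x_1$ and the differences $x_{j+1}-a_j$ do. By the claim,
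$$\log\Phi_p\big(A(z')+v(z)v(z)^\top\big)=\frac{\gamma(o+z+z')-c(z)}p+O_d(1).$$

The Hessian of $\gamma$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. So $\gamma$ is strongly convex on the compact set $o+\{0\}\times[0,2]^{d-1}$. Applying this at the midpoint of $o+2z$ and $o+2z'$ gives a constant $\mu=\mu(d)>0$ with
$$\gamma(o+z+z')-c(z)\le\gamma(o)+c(z')-\mu\|z-z'\|^2,$$
and equality holds for $z=z'$.

Let the first data set be $\{v(z):z\in Z\}$, in group 1. Suppose its coreset omits $v(z')$. Let the second data set fill the other quotas exactly, using the vectors $e^{a_j/2}e_j$ of $A(z')$ and zero vectors. Then $\log\alpha\ge\mu\eta^2/p-O_d(1)$. This is false when $\eta^2=C_d\,p\log(2\alpha)$ for a large enough constant $C_d$. For that $\eta$, the coreset keeps all $|Z|$ vectors. ∎

### 6.3 Arbitrary Summaries for A- and E-Design

We use two standard facts about randomized protocols with error at most $1/3$. Suppose Alice holds $X\subseteq[n]$ and Bob holds $Y\subseteq[n]$. Deciding whether $X\cap Y=\emptyset$ takes $\Omega(n)$ bits [KS92]. If only Alice speaks, it takes $\Omega(n)$ bits even when $|Y|=1$ [KNR99].

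**Theorem 6.8.** *Fix $d\ge3$, quotas with $k_1<d$, and $p\in[-\infty,0)$. Suppose Alice and Bob each hold $O(n)$ integer vectors with entries of $O(\log(n\alpha))$ bits. Every randomized one-way protocol that estimates the optimum of $\Phi_p$ within a factor $\alpha$ uses $\Omega(n)$ bits. If $k_1\ge2$, this holds for any number of rounds.*

*Proof.* Let $M$ be a large integer. Alice holds the vectors $Me_1+Mte_2+e_3$ for $t\in X$, and Bob holds $Me_1+Mte_2$ for $t\in Y$. Call these vectors *long*. Bob also holds $e_2,e_4,\dots,e_d$.

If $k_1\ge2$, group 1 consists of all long vectors and $k_1-2$ of the vectors $e_4,\dots,e_d$. If $k_1=1$, we take $|Y|=1$, and group 1 consists of Alice's vectors. In both cases Bob's remaining vectors, padded with zero vectors, fill the other quotas exactly. A feasible set with a nonsingular matrix then consists of two long vectors, the vectors $e_2,e_4,\dots,e_d$, and zeros.

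Suppose $t\in X\cap Y$, and choose the two long vectors with parameter $t$. The matrix with rows $(M,Mt,1)$, $(M,Mt,0)$, $(0,1,0)$ has an inverse with rows $(0,1/M,-t)$, $(0,0,1)$, $(1,-1,0)$. The squared Frobenius norm of the inverse is at most $n^2+4$. Hence $\lambda_d(L(S))\ge1/(n^2+4)$.

Suppose $X\cap Y=\emptyset$. Then any two long vectors have different parameters. So some $y=y_1e_1+y_2e_2+e_3$ with $|y_2|\le1/M$ is orthogonal to both. Hence $\lambda_d(L(S))\le y^\top L(S)y\le M^{-2}$ for every nonsingular choice.

Finally, $\lambda_d\le\Phi_p\le d^{1/|p|}\lambda_d$. For a suitable $M=O(n\alpha)$, an estimate within a factor $\alpha$ therefore decides whether $X\cap Y=\emptyset$. ∎
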